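# When do discrete predictions of fractional processes converge almost surely?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimal prediction of $Z_t=\int_0^t f\,\mathrm dB^H$ from $N$ equally spaced observations, where $B^H$ is a fractional Brownian motion with $H>1/2$. Zheng and Han state that, for bounded measurable $f$, this prediction converges almost surely to the prediction from the continuous record. We show that it can instead have every real number as a limit point, almost surely, with $f$ smooth and positive for $t>0$. We then give two sharp conditions for convergence. First, convergence along a set $S$ of values of $N$ holds for all $f$ if and only if the divisibility antichains in $S\cap[x,x^2]$ have bounded size. Second, convergence along all integers holds for smooth $f$ with $f(t)\ge e^{-K/t}$, and the constant $K$ cannot be replaced by any function tending to infinity as $t\downarrow0$. Under the second condition the mean square error is $o(1/\log N)$, and this rate is optimal.

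## 1 Introduction

Processes driven by a fractional Brownian motion (fBm) are standard models for data with memory. Their optimal predictions depend on the whole past, while the data form a finite sample of it. One therefore wants to know whether more frequent sampling of the observed path brings the prediction close to the one based on the continuous record.

Let $H\in(1/2,1)$, let $f$ be bounded and measurable on $[0,T]$, and put $Z_t=\int_0^tf\,\mathrm dB^H$. By self-similarity we take the observation period to be $[0,1]$, with $T>1$. We compare
$$M_N=\mathbb E\left[Z_T\mid Z_{1/N},Z_{2/N},\dots,Z_1\right]\quad\text{and}\quad M=\mathbb E\left[Z_T\mid Z_t,\ 0\le t\le1\right],$$
and write $e_N=\mathbb E|M_N-M|^2$. Since $Z$ is Gaussian and continuous in $L^2$, we always have $e_N\to0$.

Zheng and Han (2024) learn $M_N$ by a neural network and use the result to approximate $M$. The remark closing their Section 3.1 asserts that $M_N\to M$ almost surely (a.s.). Martingale convergence gives this along sequences in which each $N$ divides the next. In general, however, the grids are not nested.

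Formulas for $M$ are due to Gripenberg and Norros (1996), Duncan (2006) and Fink et al. (2013). For discrete observations, Inoue (2008) and Chigansky and Kleptsyna (2025) found exact asymptotics of prediction errors for stationary sequences with long memory. Winkle et al. (2025) derived concentration bounds for Gaussian conditional means from given rates for the conditional variance. These results do not decide the a.s. question for general $f$, and we know of no earlier result on it beyond the martingale case.

Two classical problems are closer in spirit. Jessen (1934) proved that Riemann sums of an integrable function converge almost everywhere along divisibility chains. Rudin (1964) showed that they can diverge along all integers, and Dubins and Pitman (1979) extended Jessen's theorem. For the quadratic variation of Brownian motion along non-nested partitions, Dudley (1973) proved that mesh $o(1/\log N)$ suffices for a.s. convergence, and Fernández de la Vega (1974) proved that this is sharp.

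We obtain three sharp results for the prediction problem.

- **Frequencies.** Along an infinite set $S\subset\mathbb N$, we have $M_N\to M$ a.s. for every $f$ if and only if the divisibility antichains in $S\cap[x,x^2]$ have bounded size (Theorems 5 and 10).
- **Integrands.** For smooth $f$ that is positive on $(0,T]$, the bound $f(t)\ge e^{-K/t}$ implies a.s. convergence along $\mathbb N$. No bound $f(t)\ge e^{-\lambda(t)/t}$ with $\lambda(0+)=\infty$ does (Theorems 6 and 10).
- **Rates.** For such smooth $f$, the bound $f(t)\ge e^{-K/t}$ gives $e_N=o(1/\log N)$ and no better rate. Without it there is no rate at all (Theorems 6 and 11).

In the divergent examples the predictions are a.s. dense in $\mathbb R$.

Section 2 collects facts about Wiener integrals and predictions. Section 3 contains the main results, Section 4 gives examples, and Section 5 concludes. The local construction behind the lower bounds is in Appendix A.

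## 2 Wiener integrals, predictions and sets of frequencies

Put $d=H-1/2$ and $\Gamma_N=\{0,1/N,\dots,1\}$. A *cell* of a finite set is an interval between two consecutive points. Unless indicated otherwise, the positive constants $c,C$ depend only on $H$, $T$ and the restriction of $f$ to $[1,T]$.

### 2.1 Wiener integrals

For compactly supported $\varphi,\chi\in L^2(\mathbb R)$ let
$$\langle\varphi,\chi\rangle=\alpha\iint\varphi(u)\chi(z)|u-z|^{2H-2}\,\mathrm du\,\mathrm dz,\qquad\alpha=H(2H-1),$$
and let $\|\cdot\|$ be the associated norm. This inner product is the covariance of the Wiener integrals of $\varphi$ and $\chi$. We have
$$\|\varphi\|^2=c\int|\hat\varphi(\xi)|^2|\xi|^{-2d}\,\mathrm d\xi,\qquad\|\varphi\|\le C\|\varphi\|_{L^{1/H}}.\tag{1}$$
For the identity see Pipiras and Taqqu (2000). The bound is the Hardy–Littlewood–Sobolev inequality.

We also use the weighted Marcinkiewicz theorem of Kurtz (1980). If a function is bounded by $B$ and has variation at most $B$ on each interval $\pm[2^k,2^{k+1}]$, then it is a Fourier multiplier on $L^2(\omega)$ for every $A_2$ weight $\omega$. Its norm is bounded in terms of $B$ and $\omega$.

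**Lemma 1.** *Let $\varphi\in L^2(\mathbb R)$ have compact support.*

*(a) If $E$ is a union of at most $n$ disjoint intervals of length at most $\ell$, then $|\int_E\varphi|\le Cn^{1/2}\ell^{1-H}\|\varphi\|$.*

*(b) If $g$ is absolutely continuous on a bounded interval $I$, then*
$$\Big|\int_I\varphi g\Big|\le C|I|^{1-H}\|\varphi\|\Big(\sup_I|g|+\int_I|g'|\Big).$$

*(c) If $\varphi$ vanishes outside $[0,1]$ and has integral zero over each cell of $\Gamma_N$, then $\|\varphi\|\le CN^{-d}\|\varphi\|_{L^2}$.*

*(d) Let $I_j$, $j\ge0$, be concentric intervals with $|I_j|=3^j|I_0|$. Put $U_0=I_0$ and $U_j=I_j\setminus I_{j-1}$. Then $\sum_j\|\varphi\mathbf 1_{U_j}\|^2\le C\|\varphi\|^2$.*

**Proof.** Let $[g]^2=\iint|g(u)-g(z)|^2|u-z|^{-2H}\,\mathrm du\,\mathrm dz$. This is a constant multiple of $\int|\hat g|^2|\xi|^{2d}\,\mathrm d\xi$. By (1) and Plancherel's theorem,
$$\|\varphi\|=c\sup\Big\{\int\varphi g:\ g\in L^2,\ [g]\le1\Big\}.$$
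For an interval, $[\mathbf 1_I]^2=C|I|^{2-2H}$. Moreover $[\mathbf 1_E]^2=2\iint_{E\times E^c}|u-z|^{-2H}$ is subadditive in $E$. This proves (a), and (b) follows by integration by parts.

If $g_I$ is the mean of $g$ over a cell $I$ of $\Gamma_N$, then
$$\sum_I\int_I|g-g_I|^2=\frac N2\sum_I\iint_{I\times I}|g(u)-g(z)|^2\le N^{-2d}[g]^2 .$$
In (c) we have $\int\varphi g=\sum_I\int_I\varphi(g-g_I)$, so (c) follows.

For (d), translate the common centre to $0$. A function $m=\sum_j\pm\mathbf 1_{U_j}$ has at most one jump in each interval $\pm[2^k,2^{k+1}]$. The weight $|\xi|^{-2d}$ belongs to $A_2$. Kurtz's theorem, applied to $\hat\varphi$, gives $\|m\varphi\|^2\le C\|\varphi\|^2$. Now average over independent random signs. ∎

### 2.2 Predictions as projections

Put $y=f\mathbf 1_{(1,T]}$. For a finite set $\Pi$ with $\{0,1\}\subset\Pi\subset[0,1]$, let $V_\Pi$ be the span of the functions $f\mathbf 1_I$, where $I$ is a cell of $\Pi$. Let $v_\Pi$ be the orthogonal projection of $y$ onto $V_\Pi$. Then
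$$\mathbb E[Z_T\mid Z_t,\ t\in\Pi]=Z_1+\int v_\Pi\,\mathrm dB^H.\tag{2}$$
We write $V_N$ and $v_N$ when $\Pi=\Gamma_N$.

The continuous prediction formula (Gripenberg and Norros, 1996; Duncan, 2006; Fink et al., 2013) states that $\mathbb E[Z_T\mid B^H_t,\ t\le1]=Z_1+\int_0^1\psi\,\mathrm dB^H$, where
$$\psi(u)=\frac{\sin\pi d}{\pi}\,u^{-d}(1-u)^{-d}\int_1^T\frac{z^d(z-1)^d}{z-u}f(z)\,\mathrm dz,\qquad0<u<1.\tag{3}$$
We set $\psi=0$ elsewhere. By the tower property, $v_N$ is also the projection of $\psi$ onto $V_N$, and $e_N\le\|\psi-v_N\|^2$. Since $|\psi(u)|\le Cu^{-d}(1-u)^{-d}$, we have $\psi\in L^2$, and (1) gives
$$\|\psi\mathbf 1_E\|\le C|E|^{1/2}\quad\text{for measurable }E\subset[0,1].\tag{4}$$

**Lemma 2.** *Let $E$ be a union of cells $I$ of $\Gamma_N$, on each of which $0<f\le R|I|^{-1}\int_If$. Then $\operatorname{dist}(\psi\mathbf 1_E,V_N)\le CRN^{-d}$.*

**Proof.** Put $v=\sum_{I\subset E}(\int_I\psi/\int_If)\,f\mathbf 1_I\in V_N$. On $I$ we have $|v|\le R|I|^{-1}\int_I|\psi|$, so $\|v\|_{L^2}\le R\|\psi\|_{L^2}$. Apply Lemma 1(c) to $\psi\mathbf 1_E-v$. ∎

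### 2.3 Sets of frequencies and smooth integrands

**Definition 3.** An *antichain* is a set of positive integers none of which divides another. For $S\subset\mathbb N$ let
$$W(S)=\sup_{x\ge2}\ \max\{|A|:\ A\subset S\cap[x,x^2]\text{ is an antichain}\}.$$
Let $\mathcal C_+$ be the set of $f\in C^\infty[0,T]$ that are positive on $(0,T]$.

## 3 Main results

### 3.1 Almost sure convergence

We first show that a few extra observations change the prediction little, however irregular $f$ is. The proof uses exponential weights in the manner of Combes and Thomas (1973).

**Lemma 4.** *There is $\varepsilon=\varepsilon(H)>0$ such that, for every bounded measurable $f$ and every finite $\Pi$ with $\Gamma_N\subset\Pi\subset[0,1]$,*
$$\|v_\Pi-v_N\|\le C\,|\Pi\setminus\Gamma_N|\,N^{-\varepsilon}.$$

**Proof.** Write $v=v_\Pi$. Let $E$ be the union of the cells of $\Gamma_N$ that contain a point of $\Pi\setminus\Gamma_N$. Then $v-v\mathbf 1_E\in V_N$, and $v_N$ is the projection of $v$ onto $V_N$. Hence $\|v-v_N\|\le\|v\mathbf 1_E\|$. It suffices to prove $\|v\mathbf 1_{I_0}\|\le CN^{-\varepsilon}$ for each cell $I_0$ of $\Gamma_N$.

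Take $I_j$ and $U_j$ as in Lemma 1(d), with lengths $\ell_j=|I_j|=3^j/N$. Let $j$ run from $0$ to the first index $j_*$ with $\ell_{j_*}\ge2$. The endpoints of $I_j$ are multiples of $1/N$, so $\varphi_j=v\mathbf 1_{U_j}$ belongs to $V_\Pi$. Also $v=\sum_j\varphi_j$. With $a_j=\|\varphi_j\|$, we claim that
$$|\langle\varphi_j,\varphi_k\rangle|\le C3^{-(1-H)|j-k|}a_ja_k,\qquad|\langle y,\varphi_j\rangle|\le C\ell_j^{1-H}a_j.\tag{5}$$

For the first bound we may assume $k\ge j+2$, so that $\operatorname{dist}(I_j,U_k)\ge\ell_k/9$. Let $g(u)=\int\varphi_k(z)|u-z|^{2H-2}\,\mathrm dz$. Lemma 1(b) on the two components of $U_k$ gives $|g|\le C\ell_k^{H-1}a_k$ and $|g'|\le C\ell_k^{H-2}a_k$ on $I_j$. A second application, on $I_j$, gives the bound.

For the second bound apply Lemma 1(b) on $I_j\cap[0,1]$ to $g(u)=\int_1^Tf(z)(z-u)^{2H-2}\,\mathrm dz$. This function is bounded, and $|g'(u)|\le C(1-u)^{2H-2}$ is integrable.

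Let $0<\varepsilon<1-H$, $\nu_j=3^{-\varepsilon j}$ and $Q=\sum_j\nu_j^2a_j^2$. Since $\langle v,\varphi_j\rangle=\langle y,\varphi_j\rangle$, Lemma 1(d) gives
$$cQ\le\Big\|\sum_j\nu_j\varphi_j\Big\|^2=\sum_j\nu_j^2\langle y,\varphi_j\rangle-\frac12\sum_{j,k}(\nu_j-\nu_k)^2\langle\varphi_j,\varphi_k\rangle .$$
By (5), the absolute value of the double sum is at most
$$CQ\sum_{r\ge1}3^{-(1-H)r}\big(3^{\varepsilon r/2}-3^{-\varepsilon r/2}\big)^2 .$$
Here $c$ and $C$ depend only on $H$, and the series tends to $0$ with $\varepsilon$. Fix $\varepsilon$ so small that this bound is at most $cQ$. Then (5) and the Cauchy–Schwarz inequality give
$$Q^{1/2}\le C\Big(\sum_{j\le j_*}\nu_j^2\ell_j^{2-2H}\Big)^{1/2}\le C\nu_{j_*}\le CN^{-\varepsilon}.$$
Since $a_0\le Q^{1/2}$, the lemma follows. ∎

**Theorem 5.** *Let $S\subset\mathbb N$ be infinite with $W(S)<\infty$. Then, for every bounded measurable $f$, $M_N\to M$ a.s. as $N\to\infty$ in $S$.*

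**Proof.** By the theorem of Dilworth (1950), a finite partially ordered set whose antichains have at most $W$ elements is a union of $W$ chains. So each set $S\cap[2^{2^j},2^{2^{j+1}})$ is a union of $W(S)$ divisibility chains, which we number.

Choose $r$ with $2^{r-1}\ge4/\varepsilon$. Join the chains that have the same number and the same residue of $j$ modulo $r$. This covers $S\setminus\{1\}$ by finitely many increasing sequences $(n_k)$ such that, for each $k$,
$$n_k\mid n_{k+1}\quad\text{or}\quad n_{k+1}\ge n_k^{4/\varepsilon}.$$
It suffices to treat one infinite sequence of this kind.

Put $\Pi_k=\Gamma_{n_1}\cup\dots\cup\Gamma_{n_k}$. These sets increase to a dense subset of $[0,1]$. By martingale convergence, $M'_k=\mathbb E[Z_T\mid Z_t,\ t\in\Pi_k]$ tends to $M$ a.s.

Let $j<k$ be the last index with $n_j\nmid n_{j+1}$. If there is none, then $\Pi_k=\Gamma_{n_k}$. Otherwise
$$|\Pi_k\setminus\Gamma_{n_k}|\le n_1+\dots+n_j\le n_j^2\le n_k^{\varepsilon/2}.$$
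By (2) and Lemma 4, $M'_k-M_{n_k}$ is centred Gaussian with standard deviation at most $Cn_k^{-\varepsilon/2}\le Ck^{-\varepsilon/2}$. It tends to $0$ a.s. by the Borel–Cantelli lemma. ∎

Along all integers, a condition on $f$ takes the place of the condition on $S$.

**Theorem 6.** *Let $f\in\mathcal C_+$ satisfy $f(t)\ge e^{-K/t}$ on $(0,1]$ for some $K>0$. Then $e_N=o(1/\log N)$, and $M_N\to M$ a.s.*

**Proof.** Fix an integer $k\ge1$. Let $E$ be the union of the cells of $\Gamma_N$ contained in $[K/(k\log N),1]$. On such a cell $I$ we have $f\ge N^{-k}$. A Taylor polynomial $p$ of degree $k$ satisfies $|f-p|\le C_{k,f}N^{-k-1}\le f/2$ on $I$, once $N$ is large.

Norms on polynomials of degree at most $k$ are equivalent, so by scaling $\sup_I|p|\le C_k|I|^{-1}\int_I|p|$. Hence Lemma 2 applies with $R=3C_k$. Together with (4) it gives
$$e_N^{1/2}\le C\Big(\frac K{k\log N}+\frac1N\Big)^{1/2}+CC_kN^{-d}.$$
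Thus $\limsup_N e_N\log N\le CK/k$ for every $k$, which is the first assertion. Consequently $\mathbb P(|M_N-M|>\delta)\le2\exp(-\delta^2/(2e_N))$ is summable for each $\delta>0$. ∎

### 3.2 Almost sure divergence and lower bounds

In this subsection and in Appendix A, $f(t)=e^{-1/t}$ on $[1,T]$. Thus $y$ and $\psi$ are fixed, and (3) gives
$$cu^{-d}\le\psi(u)\le Cu^{-d},\qquad0<u\le1/2.\tag{6}$$
Put $b=4/(1-H)$, and fix $\eta>0$ such that
$$\eta<\min\{1/6,\,1-H\},\qquad(1+6\eta)(2-2H)<1-3\eta.\tag{7}$$
The second condition implies $\eta<d$. Call a triple $(\tau,x,A)$ *admissible* if $x^{-\eta}\le\tau\le1/4$ and $A\subset[x,x^{1+\eta}]$ is an antichain with $2\le|A|\le x^\eta$.

The next lemma shapes $f$ on $[\tau,2\tau]$ so that each grid from $A$ carries information that all the others miss. It is essential that the lower bound does not depend on $|A|$ or $x$. The proof is in Appendix A.

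**Lemma 7.** *There are $\kappa,c_0,x_0>0$ with the following property. For each admissible triple with $x\ge x_0$ there is a smooth $G\ge0$, supported in $J=[\tau,2\tau]$, with $\sup|G^{(j)}|\le C_jx^{b(j+1)}$ for all $j\ge0$, such that the conditions*
$$f=a(G+r)\ \text{ on }J,\quad\text{with a constant }a>0\text{ and a function }0\le r\le x^{-2b},\tag{8}$$
$$\operatorname{dist}(\psi\mathbf 1_{[0,1]\setminus J},V_N)\le\kappa\tau^{1/2}\quad\text{for all }N\in A\tag{9}$$
*imply*
$$\operatorname{Var}\big(M_N\mid M_{N'},\ N'\in A\setminus\{N\}\big)\ge c_0\tau\quad\text{for all }N\in A.\tag{10}$$

We now place such pieces on intervals that approach the origin.

**Lemma 8.** *For each $k\ge1$ let $\mathcal T_k$ be a family of admissible triples that contains triples with arbitrarily small $\tau$. Then there are $(\tau_k,x_k,A_k)\in\mathcal T_k$ with $\tau_k\downarrow0$, and $f\in\mathcal C_+$, such that (10) holds for each of these triples. Moreover $f(t)=e^{-1/t}$ for $t\ge3\tau_1$, and*
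$$t\log\frac1{f(t)}\le1+3(k+2b)\,\tau_k\log x_k\quad\text{for }3\tau_{k+1}\le t\le3\tau_k.\tag{11}$$

**Proof.** Let $\gamma\in(0,1)$ be a small constant, fixed below. Let $\rho$ be smooth and nondecreasing, with $\rho=0$ on $(-\infty,2]$ and $\rho=1$ on $[2+\gamma,\infty)$.

Put $\tau_0=1$. We choose the triples successively, with $\tau_k$ sufficiently small in terms of the earlier choices. Since $x_k\ge\tau_k^{-1/\eta}$, we can require $3\tau_k\le\gamma\tau_{k-1}$ and $x_k>x_{k-1}$. Let $G_k$ be given by Lemma 7. Put $\beta_0=1$, $\beta_k=x_k^{-k-2b}$, and
$$\beta(t)=\sum_{k\ge1}(\beta_{k-1}-\beta_k)\rho(t/\tau_k),\qquad f(t)=e^{-1/t}\beta(t)+\sum_{k\ge1}x_k^{-k}G_k(t),\qquad f(0)=0.$$

The function $\beta$ is nondecreasing. It equals $\beta_k$ on $[(2+\gamma)\tau_{k+1},2\tau_k]$ and $1$ on $[3\tau_1,T]$. This gives positivity of $f$ on $(0,T]$, the bound (11), and condition (8) with $a=x_k^{-k}$.

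We have $|\beta^{(j)}(t)|\le C_jt^{-j}$, and $x_k^{-k}\sup|G_k^{(j)}|\to0$ for each $j$. The supports of the $G_k$ are disjoint. So all derivatives of $f$ tend to $0$ at the origin, and $f\in\mathcal C_+$.

It remains to check (9) at stage $k$. On each of $[\gamma\tau_k,\tau_k]$ and $[(2+\gamma)\tau_k,\tau_{k-1}]$, the function $f$ is a constant multiple of $e^{-1/t}$. On $[\tau_{k-1},1]$ it is a positive smooth function determined by the earlier stages. As $x_k\ge\tau_k^{-6}$, taking $\tau_k$ small ensures
$$|(\log f)'|\le x_k\quad\text{on }[\gamma\tau_k,\tau_k]\cup[(2+\gamma)\tau_k,1].$$
For $N\in A_k$, Lemma 2 applies with $R=e$ to the cells contained in this set. The rest of $[0,1]\setminus[\tau_k,2\tau_k]$ has measure at most $2\gamma\tau_k+4/x_k$. By (4), the distance in (9) is at most
$$Cx_k^{-d}+C(2\gamma\tau_k+4/x_k)^{1/2}.$$
Fix $\gamma$ so that $C(2\gamma)^{1/2}\le\kappa/2$. Since $x_k^{-d}\le\tau_k$, condition (9) holds when $\tau_k$ is small. ∎

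**Lemma 9.** *Let $(X_1,\dots,X_m)$ be a centred Gaussian vector with $\operatorname{Var}X_i\le\sigma^2$ and $\operatorname{Var}(X_i\mid X_1,\dots,X_{i-1})\ge\delta^2>0$. For every interval $U\subset[-R,R]$,*
$$\mathbb P(X_i\notin U\text{ for all }i)\le\frac{2\sigma^2}{R^2}+e^{-pm/2},\qquad p=\frac{|U|}{\sigma\sqrt{2\pi}}\,e^{-2R^2/\delta^2}.$$

**Proof.** Let $\mu_i=\mathbb E[X_i\mid X_1,\dots,X_{i-1}]$, and let $q_i$ count the indices $j\le i$ with $|\mu_j|\le R$. Since $\mathbb E(m-q_m)\le m\sigma^2/R^2$, we have $\mathbb P(q_m<m/2)\le2\sigma^2/R^2$.

When $|\mu_i|\le R$, the conditional probability of $X_i\in U$ is at least $p$. Therefore $e^{pq_i}\mathbf 1\{X_1,\dots,X_i\notin U\}$ is a supermartingale starting at $1$. So the probability that $q_m\ge m/2$ and no $X_i$ lies in $U$ is at most $e^{-pm/2}$. ∎

The following theorem shows that the hypotheses of Theorems 5 and 6 are sharp.

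**Theorem 10.** *(a) If $W(S)=\infty$, there is $f\in\mathcal C_+$ such that, a.s., every real number is a limit point of $(M_N)_{N\in S}$.*

*(b) Let $\lambda(t)\to\infty$ as $t\downarrow0$. For $S=\mathbb N$, the function in (a) can be chosen with $f(t)\ge e^{-\lambda(t)/t}$ for all small $t>0$.*

**Proof.** (a) An interval $[x,x^2]$ is covered by a bounded number of intervals $[x',x'^{1+\eta}]$ with $x'\ge x$. So the sets $S\cap[x,x^{1+\eta}]$ contain antichains of unbounded size, and $x$ necessarily tends to infinity with the size. By passing to subsets, every prescribed size occurs with arbitrarily large $x$.

Hence, for each $k$ and each $\tau\le1/4$, there is an admissible triple with $A\subset S$ and $|A|=\lceil e^{k/\tau}\rceil$. Let $\mathcal T_k$ consist of these triples, and take $f$ from Lemma 8.

Fix a nonempty open interval $U\subset[-R,R]$. Apply Lemma 9 to $(M_N)_{N\in A_k}$, with $\sigma^2=\operatorname{Var}Z_T$ and $\delta^2=c_0\tau_k$. The product $pm$ is at least a positive constant times $\exp((k-2R^2/c_0)/\tau_k)$, which tends to infinity. Thus
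$$\limsup_{k\to\infty}\mathbb P(M_N\notin U\text{ for all }N\in A_k)\le2\sigma^2/R^2 .$$
As $R$ can be arbitrarily large, the limit is $0$. So, a.s., for infinitely many $k$ some $M_N$ with $N\in A_k$ lies in $U$. Since $\min A_k\to\infty$, taking all $U$ with rational endpoints proves (a).

(b) Given $k$ and $\tau$, put $m=\lceil e^{k/\tau}\rceil$, $x=\lceil m^{1/\eta}\rceil$ and $A=\{x,\dots,x+m-1\}$. As $A\subset[x,2x)$, it is an antichain, and the triple is admissible. Let $\mathcal T_k$ consist of these triples with $\tau$ so small that
$$\tau\log x\le2k/\eta\quad\text{and}\quad\inf_{0<t\le3\tau}\lambda(t)\ge1+6k(k+2b)/\eta .$$
The argument for (a) applies, and (11) gives $t\log(1/f(t))\le\lambda(t)$ on $(0,3\tau_1]$. ∎

The same construction limits the mean square rate.

**Theorem 11.** *Let $(\delta_N)$ be any positive sequence tending to $0$.*

*(a) There is $f\in\mathcal C_+$ with $\limsup_Ne_N/\delta_N=\infty$.*

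*(b) There is $f$ satisfying the hypothesis of Theorem 6 with $\limsup_N(e_N\log N)/\delta_N=\infty$.*

**Proof.** We use admissible triples with $x\in\mathbb N$ and $A=\{x,x+1\}$. For these, (10) gives $\mathbb E|M_x-M_{x+1}|^2\ge c_0\tau$, and hence $\max_{N\in A}e_N\ge c_0\tau/4$.

For (a), let $\mathcal T_k$ consist of those triples with $\max_{N\in A}\delta_N\le\tau/k$. The function from Lemma 8 satisfies $e_N/\delta_N\ge c_0k/4$ for some $N\in A_k$.

For (b), let $\mathcal T_k$ consist of those triples with $\tau=1/(k\log x)$ and $\max_{N\in A}\delta_N\le k^{-2}$. All large $x$ qualify. Then $(e_N\log N)/\delta_N\ge c_0k/4$ for some $N\in A_k$, and (11) gives $f(t)\ge e^{-(4+6b)/t}$. ∎

**Remark 12.** If predictors $\hat M_N$ satisfy $\sum_N\mathbb E|\hat M_N-M_N|^2<\infty$, then $\hat M_N-M_N\to0$ a.s. Theorems 5 and 10, and the a.s. statement of Theorem 6, then hold for $\hat M_N$ as well. This covers any regression method that is $L^2$-consistent for each fixed $N$, provided the training sample grows fast enough with $N$. In particular, networks trained to this accuracy inherit the divergence.

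## 4 Examples

### 4.1 Sets of frequencies

Theorem 5 applies to the dyadic frequencies used in the experiments of Zheng and Han (2024). It also applies to every sequence with $N_{k+1}\ge N_k^{1+\delta}$ for some $\delta>0$. An example is the sequence of Fermat numbers, for which no two grids share an interior point.

Theorem 10 applies to the integers and to the primes. It also applies to $\{2^k+1\}$, because the terms with $n\le k<2n$ form an antichain in $[2^n,2^{2n}]$. So using $2^k+1$ observations in place of $2^k$ can turn a convergent sequence of predictions into a dense one.

### 4.2 Fractional Ornstein–Uhlenbeck process

Let $\mathrm dX_t=(k(t)-a(t)X_t)\,\mathrm dt+\sigma(t)\,\mathrm dB^H_t$, with bounded measurable coefficients and deterministic $X_0$. Then $e^{\int_0^ta}X_t$ differs by a deterministic function from $Z_t$ with $f(t)=\sigma(t)e^{\int_0^ta}$. Hence the predictions of $X_T$ converge a.s. along $S$ for all such coefficients if and only if $W(S)<\infty$.

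If $\inf\sigma>0$, Lemma 2 gives $e_N=O(N^{1-2H})$, and convergence holds a.s. along all integers. This includes the fBm itself and the model with constant coefficients.

## 5 Conclusions

For $H>1/2$, predictions from equally spaced observations always converge in mean square, but they can diverge on almost every path. Pathwise convergence for all integrands is equivalent to $W(S)<\infty$, a condition that does not depend on $H$. For smooth integrands that vanish only at the origin, the critical flatness is $e^{-K/t}$, and the best general mean square rate at that flatness is $o(1/\log N)$.

For $H=1/2$ we have $M_N=M=Z_1$. We have not treated $H<1/2$, where the Wiener integral is not defined for every bounded measurable $f$.

## Appendix A. Proof of Lemma 7

At selected points of each grid we put a bump on the left and a much narrower spike on the right. That grid observes the two separately. Every other grid observes only their sum, in which the noise of the spike hides the bump. A faint comb of spikes hides the rest of $J$ from all grids. The number and size of the bumps follow the critical scaling for perforated domains of Cioranescu and Murat (1982).

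Let $\Lambda\ge1$ be a constant, fixed in Step 4, and put
$$m=|A|,\qquad\ell=x^{-1-6\eta},\qquad w=x^{-b},\qquad n=\lceil\Lambda(\tau/\ell)^{2-2H}\rceil,\qquad L=\frac\tau{nm}.$$
Throughout, $x$ is large in terms of $\Lambda$. The constants $c,C$ do not depend on $\Lambda$ or $\kappa$, and $o(1)$ refers to $x\to\infty$, uniformly over admissible triples. By (7),
$$\Lambda\tau^{2-2H}\le n\ell^{2-2H}\le2\Lambda\tau^{2-2H},\qquad n\le x^{1-3\eta},\qquad L\ge x^{\eta-1}.\tag{12}$$
For $N\in A$, the cells of $\Gamma_N$ have length between $2\ell$ and $1/x$.

**Step 1: choice of the points.** Divide $J$ into $n$ equal *blocks*, and each block into $m$ *slots* of length $L$. In each block assign one slot to each $N\in A$. In the middle third of that slot choose, if possible, one point of $\Gamma_N$ whose distance from every $\Gamma_{N'}$, $N'\in A\setminus\{N\}$, exceeds $\ell$. Call it an *$N$-site*. We claim that, for each $N\in A$,
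$$\text{the blocks without an $N$-site have total length at most }2x^{-\eta}\tau.\tag{13}$$

Let $\omega(N)$ be the number of distinct prime factors of $N$. By inclusion and exclusion, the middle third of a slot contains at least
$$\frac{NL}3\prod_{p\mid N}\Big(1-\frac1p\Big)-2^{\omega(N)}\ \ge\ NLx^{-\eta}$$
points $k/N$ with $\gcd(k,N)=1$. Here we used $NL\ge x^\eta$ and $\prod_{p\mid N}(1-1/p)^{-1}\le2^{\omega(N)}=x^{o(1)}$. None of these points belongs to another grid $\Gamma_{N'}$, because $N\nmid N'$. So if a slot assigned to $N$ has no site, each of these points is at a distance in $(0,\ell]$ from some $\Gamma_{N'}$.

As $k$ runs over $1,\dots,N$, the numbers $kN'/N$ are equidistributed over a finite subgroup of $\mathbb R/\mathbb Z$. At most $2\ell N'N$ of them are at a distance in $(0,\ell N']$ from $0$. Summing over $N'$, at most $2mx^{-5\eta}N$ points of $\Gamma_N$ are at a distance in $(0,\ell]$ from another grid.

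Hence at most $2mx^{-4\eta}/L$ blocks lack an $N$-site. Each has length $mL$, and $2m^2x^{-4\eta}\le2x^{-\eta}\tau$. This proves (13).

Distinct sites are at least $2L/3$ apart, and each site is at least $L/3$ from the ends of $J$. By (12), a cell of any of our grids meets at most one of the intervals $[t-\ell,t+\ell]$ around the sites. If it meets one, it lies in $J$.

**Step 2: the function $G$.** Fix a smooth probability density with compact support in $(0,1)$. For an interval $I$, let $\theta_I$ be its affine copy on $I$ with integral $1$. For a site $t$ put $E_t=[t-\ell,t]$ and $D_t=[t,t+w]$. Define
$$G=\sum_{\text{sites }t}(\theta_{E_t}+\theta_{D_t})+w^2\sum_{j:\,[j\ell,j\ell+w]\subset J}\theta_{[j\ell,\,j\ell+w]}.$$
At most two terms are nonzero at any point, and $w\le\ell$. This gives the bounds on the derivatives of $G$. Now assume (8) and (9). On $J$,
$$f/a=\sum_t(\theta_{E_t}+\theta_{D_t})+h,\qquad0\le h\le Cw.\tag{14}$$

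Fix $N\in A$, and let $E$ be the union of the $E_t$ over the $N$-sites. Call a cell of $\Gamma_N$ *active* if its right endpoint is an $N$-site. We show that
$$\Big|\int_Jv-\int_Ev\Big|\le Cx^{H-1}\|v\|\quad\text{for }v\in V_N.\tag{15}$$

Every inactive cell $I\subset J$ contains an interval $D$ of length $w$ with $\int_If\le x\int_Df$. There are two cases.

- Suppose the interior of $I$ meets $[t-\ell,t+\ell]$ for a site $t$. If $t$ is an $N$-site, it is the left endpoint of $I$. Otherwise $[t-\ell,t+\ell]\subset I$. In both situations $D_t\subset I$, $\int_{D_t}f\ge a$ and $\int_If\le3a$.
- Otherwise take for $D$ an interval $[j\ell,j\ell+w]\subset I$. Then $\int_Df\ge aw^2$, while $\int_If\le aw^2(x^{6\eta}+3)$.

On $I$, the function $v$ is a constant multiple of $f\ge0$. Lemma 1(a) therefore gives
$$\int_I|v|\le x\Big|\int_Dv\Big|\le Cxw^{1-H}\|v\|=Cx^{-3}\|v\|.$$

On an active cell $I$ with right endpoint $t$, (14) gives
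$$\int_{I\setminus E_t}|v|\le Cw\Big|\int_{E_t}v\Big|\le Cx^{-3}\|v\|.$$
There are at most $x^2$ cells in all. At most two cells cross the boundary of $J$, and by Lemma 1(a) their parts in $J$ contribute at most $Cx^{H-1}\|v\|$. This proves (15).

**Step 3: the active cells approximate $\psi$ on $J$.** For a block $B$ with an $N$-site $t$, put
$$\mu_B=\int_B\psi,\qquad\chi_B=\mu_B\theta_{E_t}-\psi\mathbf 1_B .$$
By (6), $0\le\mu_B\le\mu:=C\tau^{1-d}/n$. The function $\chi_B$ is supported in $B$, has integral zero, and has $L^1$ norm at most $2\mu$. By (1) and $\ell\le\tau/n$, we have $\|\chi_B\|\le C\mu\ell^{H-1}$.

Suppose the indices of $B$ and $B'$ differ by $k\ge2$. Both integrals vanish, so in $\langle\chi_B,\chi_{B'}\rangle$ we may replace the kernel by its mixed second difference over $B\times B'$. This gives
$$|\langle\chi_B,\chi_{B'}\rangle|\le C\mu^2(\tau/n)^{2H-2}k^{2H-4}\le C\mu^2\ell^{2H-2}k^{2H-4}.$$
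For adjacent blocks use the Cauchy–Schwarz inequality. Summing and using (12),
$$\Big\|\sum_B\chi_B\Big\|^2\le Cn\mu^2\ell^{2H-2}\le\frac{C\tau^{3-2H}}{n\ell^{2-2H}}\le\frac{C\tau}\Lambda .$$

Let $I_B$ be the active cell ending at the $N$-site of $B$. By (14), the function $\sum_B\mu_Ba^{-1}f\mathbf 1_{I_B}\in V_N$ differs from $\sum_B\mu_B\theta_{E_t}$ by at most $Cw$ at each point. The blocks without an $N$-site are controlled by (13) and (4), and the complement of $J$ by (9). Altogether,
$$\|\psi-v_N\|\le\big(\kappa+C\Lambda^{-1/2}+o(1)\big)\tau^{1/2}.\tag{16}$$

**Step 4: a functional that vanishes on the other grids.** For an $N$-site $t$ let $\gamma_t=\int_{E_t}f\big/\int_{D_t}f$. By (14), $0<\gamma_t\le2$. Define
$$\Phi(\varphi)=\sum_{N\text{-sites }t}\Big(\int_{E_t}\varphi-\gamma_t\int_{D_t}\varphi\Big).$$
For $N'\in A\setminus\{N\}$, each of the intervals $E_t\cup D_t$ lies in a single cell of $\Gamma_{N'}$. Hence $\Phi$ vanishes on $V_{N'}$. It also vanishes on $f\mathbf 1_{[0,1]}$.

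By Lemma 1(a) and (12),
$$\Big|\Phi(\varphi)-\int_E\varphi\Big|\le Cnw^{1-H}\|\varphi\|\le Cx^{-3}\|\varphi\|,\qquad|\Phi(\varphi)|\le C\Lambda^{1/2}\tau^{1-H}\|\varphi\|.\tag{17}$$
Since $\|v_N\|\le\|y\|$, (15), (17) and Lemma 1(a) give
$$\Phi(v_N)\ge\int_J\psi-C\tau^{1-H}\|\psi-v_N\|-Cx^{H-1}.$$
By (6), $\int_J\psi\ge c\tau^{3/2-H}$. Also $x^{H-1}=o(\tau^{3/2-H})$, because $\tau^{3/2-H}\ge x^{-\eta}$ and $\eta<1-H$. With (16) we obtain
$$\Phi(v_N)\ge\big(c-C\kappa-C\Lambda^{-1/2}-o(1)\big)\tau^{3/2-H}.$$
Fix $\kappa$ small and $\Lambda$ large, and then $x_0$ large, so that the bracket is at least $c/2$.

By (17), the distance from $f\mathbf 1_{[0,1]}+v_N$ to the sum of the spaces $V_{N'}$, $N'\in A\setminus\{N\}$, is at least $c\Lambda^{-1/2}\tau^{1/2}$. By (2) and Gaussianity, the conditional variance in (10) is at least the square of this distance. ∎
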